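\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\bt}{\bm\theta}
\newcommand{\bh}{\bm\eta}
\newcommand{\bx}{\bm x}
\newcommand{\bu}{\bm u}
\newcommand{\be}{\bm e}
\newcommand{\bg}{\bm g}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mPhi}{\mathbf{\Phi}}
\newcommand{\tML}{\hat{\bm\theta}^{\mathrm{ML}}}
\newcommand{\tEB}{\hat{\bm\theta}^{\mathrm{EB}}}
\newcommand{\tB}{\hat{\bm\theta}^{\mathrm{Bayes}}}
\newcommand{\tfix}{\hat{\bm\theta}^{\mathrm{fix}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\MSE}{MSE}
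\DeclareMathOperator{\XMSE}{XMSE}
\DeclareMathOperator{\XBias}{XBias}
\DeclareMathOperator{\XVar}{XVar}
\DeclareMathOperator{\XVarHPE}{XVarHPE}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof That Empirical Bayes and Envelope Bayes Estimators Have the Same Excess MSE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Empirical Bayes (EB) estimation selects a weighting function from a given family by maximizing the marginal likelihood. For linear regression, Ju, Wang, He, Wahlberg, and Hjalmarsson showed that the resulting estimator has the same excess mean squared error (XMSE) as the generalized Bayes estimator weighted by the upper envelope of the family. Their proof evaluates the two XMSEs separately, using a general formula from earlier work and the limiting Jacobian of the hyper-parameter estimator. This paper gives a shorter, self-contained proof under the same assumptions by comparing the estimators themselves. Near the true parameter, the selected weighting function falls short of the envelope at the maximum likelihood estimate by $o(N^{-1})$, where $N$ is the sample size. Since it lies below the envelope everywhere, the two gradients agree there up to $o(N^{-1/2})$. It follows that the estimators differ by $o(N^{-3/2})$ in root mean square, and that their XMSEs and XMSE components match. The hyper-parameter estimator is never differentiated.
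\end{abstract}

\begin{IEEEkeywords}
Empirical Bayes estimation, generalized Bayes estimation, excess mean squared error, upper envelope.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} Bayes estimator combines the likelihood with a weighting function (prior) chosen in advance. When only a family $\pi(\bt|\bh)$ of weighting functions is available, the empirical Bayes (EB) estimator takes the hyper-parameter $\bh$ that maximizes the marginal likelihood. In regular problems, both estimators agree with the maximum likelihood (ML) estimator to first order. The excess mean squared error (XMSE) of \cite{JWH} separates them by recording the $N^{-2}$ term of the difference in mean squared error (MSE) from the ML estimator.

This paper concerns the main result of Ju, Wang, He, Wahlberg, and Hjalmarsson \cite[Theorem~2]{Source}. It states that the EB estimator has the same XMSE as the generalized Bayes estimator with weighting function $\pi_\star(\bt)=\max_{\bh}\pi(\bt|\bh)$, and that their bias and variance components match as well. Gaussian special cases were known before, see \cite{Ridge} and the account in \cite[Section~III-C]{Source}. In general parametric models, the marginal likelihood maximizer approaches the maximizer of $\pi(\bt_0|\cdot)$ at the true parameter $\bt_0$ \cite{PRS}, and the EB posterior merges at a higher order with the corresponding oracle posterior \cite[Proposition~3.1]{RRP}. That oracle does not bear the cost of estimating $\bh$, so its XMSE is in general different. The XMSE has also been used to mix the EB and ML estimators \cite{CZ}, with the expansion of \cite{JWH} taken as an assumption.

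To our knowledge, the only existing proof of the general result is that of \cite{Source}, which has three stages. It first finds the limits of the hyper-parameter estimator and of its Jacobian. The latter requires differentiating the optimality condition and controlling second derivatives of the marginal likelihood. It then inserts these limits into the general XMSE formula \cite[Theorem~2]{JWH}. Finally, it matches the outcome with the Bayes formula \cite[Corollary~2.1]{JWH} through a Schur complement identity. The proof below replaces the Jacobian, both imported formulas, and the matching computation by one observation: the gap between $\pi_\star$ and the selected weighting function is \emph{nonnegative}, so its gradient is small wherever its value is small.

This paper contributes the following.
\begin{enumerate}
\item[1)] The whole of \cite[Theorem~2]{Source}, including the component identities, is proved under the original assumptions. The tools are Taylor's formula, Jensen's inequality, and one use of the implicit function theorem. All remainder and tail estimates are included.
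\item[2)] The two estimators are shown to differ by $o(N^{-3/2})$ in root mean square, which is stronger than equality of their XMSEs.
\end{enumerate}
Several ingredients are known, and are proved here for completeness. The envelope $\pi_\star$ and the argument for its smoothness come from \cite{Source}, where the marginal likelihood is also expanded at $\bt_0$. The expansion of a posterior mean is classical \cite{Johnson,Lindley}. The gradient bound for nonnegative functions is a local form of Glaeser's inequality \cite{Glaeser}. What is new is its use to compare the two estimators directly.

Section~\ref{sec:pre} fixes the setting and the quantities to be compared. Section~\ref{sec:main} states three lemmas and the two theorems that follow from them, and Section~\ref{sec:con} closes the paper. All proofs are in the Appendix.

\textbf{Notation.} The Euclidean and spectral norms are both written $\|\cdot\|$, and $\sym(\mathbf{M})=\mathbf{M}+\mathbf{M}^{\top}$. Without a subscript, $\nabla$ and $\nabla^2$ act only on the argument $\bt$ of a weighting function, and the hyper-parameter is substituted afterwards. The letters $c,C$ denote positive constants that may change between occurrences. These constants, and those implicit in $O(\cdot)$, do not depend on $N$, on the points $\bx,\bu$, or on the member $f$ of the class $\F$ defined below. Throughout, $N$ is sufficiently large.

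\section{Preliminaries and Problem Statement}\label{sec:pre}

The data follow the linear regression model
\begin{equation*}
\bm Y=\mPhi\bt+\bm E,\qquad \bm Y\in\R^N,\quad \mPhi\in\R^{N\times n}.
\end{equation*}
The next two assumptions are \cite[Assumptions~1--2]{Source}.

\begin{assumption}\label{asp:model}
The dimension $n$ is fixed and the model holds with $\bt=\bt_0$. The matrix $\mPhi$ is deterministic, known, and of full column rank. The noise is $\bm E\sim\mathcal N(\bm 0,\sigma^2\mathbf I_N)$ with known $\sigma^2>0$.
\end{assumption}

\begin{assumption}\label{asp:gram}
As $N\to\infty$, $\mPhi^\top\mPhi/N\to\mathbf\Sigma\succ0$.
\end{assumption}

The ML estimator $\tML=(\mPhi^\top\mPhi)^{-1}\mPhi^\top\bm Y$ then has error
\begin{equation*}
\be=\tML-\bt_0\sim\mathcal N(\bm0,\mV),\qquad \mV=\sigma^2(\mPhi^\top\mPhi)^{-1},
\end{equation*}
and $N\mV\to\mA:=\sigma^2\mathbf\Sigma^{-1}\succ 0$.

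\subsection{Bayes and empirical Bayes estimators}

For a measurable, possibly improper, weighting function $f\ge0$, the generalized Bayes estimator $\tB(f)$ is the mean of the density proportional to $p(\bm Y|\bt)f(\bt)$. For deterministic $\bx\in\R^n$, put
\begin{equation*}
m_f(\bx)=\E[f(\bx+\be)],\qquad \bm t_f(\bx)=\frac{\E[\be f(\bx+\be)]}{m_f(\bx)}.
\end{equation*}
As a function of $\bt$, the likelihood $p(\bm Y|\bt)$ is proportional to the density of $\mathcal N(\tML,\mV)$. Hence the marginal likelihood of $f$ is $m_f(\tML)$ up to a factor free of $f$, and
\begin{equation}\label{eq:bayes}
\tB(f)=\tML+\bm t_f(\tML).
\end{equation}

Now let $\pi_{\bh}=\pi(\cdot|\bh)$, $\bh\in\D\subset\R^{n_\eta}$, be a family of weighting functions, and let $\hat\bh(\bx)$ maximize $m_{\pi_{\bh}}(\bx)$ over $\bh\in\D$. The EB estimator $\tEB$ is \eqref{eq:bayes} with $f=\pi_{\hat\bh(\tML)}$. The upper envelope of the family is
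\begin{equation*}
\pi_\star(\bt)=\max_{\bh\in\D}\pi(\bt|\bh)=\pi(\bt|\bh_\star(\bt)),
\end{equation*}
where $\bh_\star(\bt)$ is any maximizer. A positive constant factor in $\pi_\star$, as allowed in \cite{Source}, cancels in \eqref{eq:bayes}. The family is subject to \cite[Assumption~4]{Source}, restated here.\footnote{Item~3) presupposes that $\pi(\bt|\cdot)$ is differentiable, hence continuous, so $\pi_\star$ is well defined and measurable. By dominated convergence, $m_{\pi_{\bh}}(\bx)$ is finite and continuous in $(\bx,\bh)$, so $\hat\bh(\bx)$ exists. Ties may be broken by any measurable rule.}

\begin{assumption}\label{asp:family}
\begin{enumerate}
\item[]
\item[1)] On the compact set $\D$, the function $\pi(\bt_0|\cdot)$ has a unique maximizer $\bh_0$. This point is interior, and $\nabla^2_{\eta\eta}\log\pi(\bt_0|\bh_0)\prec0$.
\item[2)] The function $\pi$ is positive and jointly $C^3$ on an open set containing $\{\bt_0\}\times\D$.
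\item[3)] For some $a>0$, each of $\pi$, $\|\nabla_\eta\pi\|$, and $\|\nabla^2_{\eta\eta}\pi\|$ is at most $C\exp(a\|\bt\|^2)$ on $\R^n\times\D$.
\end{enumerate}
\end{assumption}

\subsection{XMSE and problem statement}

With $\MSE(\hat\bt)=\E\|\hat\bt-\bt_0\|^2$, the XMSE of an estimator is
\begin{equation*}
\XMSE(\hat\bt)=\lim_{N\to\infty}N^2\big[\MSE(\hat\bt)-\MSE(\tML)\big].
\end{equation*}
Its components are defined in \cite[Section~III]{JWH} through an auxiliary estimator $\tfix$, which is \eqref{eq:bayes} with the deterministic weighting function $f=\pi_{\hat\bh(\bt_0)}$. They are the excess bias, the excess variance, and the excess variance due to hyper-parameter estimation:
\begin{align*}
\XBias(\tEB)&=\lim_{N\to\infty}N\,\E[\tfix-\tML],\\
\XVar(\tEB)&=\lim_{N\to\infty}N^2\sym\E[(\tfix-\tML)\be^\top],\\
\XVarHPE(\tEB)&=\lim_{N\to\infty}N^2\sym\E[(\tEB-\tfix)\be^\top].
\end{align*}
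For a Bayes estimator, the first two definitions apply with the estimator itself in place of $\tfix$, and there is no third component. The problem is to show from these definitions that all the limits exist, and that those of $\tEB$ and $\tB(\pi_\star)$ match.

\section{Bayes Estimators with the Same XMSE as EB Estimators}\label{sec:main}

\subsection{Expansion for a given weighting function}

Each of $\tEB$, $\tB(\pi_\star)$, and $\tfix$ has the form \eqref{eq:bayes} with $f$ in the class
\begin{equation*}
\F=\{\pi_{\bh}:\bh\in\D\}\cup\{\pi_\star\}.
\end{equation*}
The first two lemmas hold uniformly over $\F$, and so they remain valid when $f$ is chosen from the data.

\begin{lemma}\label{lem:reg}
Under Assumption~\ref{asp:family}, there is a ball $\B=\{\bt:\|\bt-\bt_0\|\le2r\}$, $r>0$, on which every $f\in\F$ is $C^3$, satisfies $f\ge c$, and has derivatives of orders zero to three bounded by $C$. Moreover, $\bh_\star(\bt)\to\bh_0$ as $\bt\to\bt_0$, and
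\begin{equation}\label{eq:env}
\nabla\log\pi_\star(\bt)=\nabla\log\pi_{\bh_\star(\bt)}(\bt),\qquad\bt\in\B.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:exp}
Under Assumptions~\ref{asp:model}--\ref{asp:family}, for $f\in\F$ and $\|\bx-\bt_0\|\le r$,
\begin{align}
m_f(\bx)&=f(\bx)+\tfrac12\Tr[\mV\nabla^2f(\bx)]+O(N^{-3/2}),\label{eq:m}\\
\bm t_f(\bx)&=\mV\nabla\log f(\bx)+O(N^{-2}).\label{eq:t}
\end{align}
Moreover, for $f\in\F$ and all $\bx\in\R^n$,
\begin{equation}\label{eq:growth}
\|\bm t_f(\bx)\|\le C(1+\|\bx\|).
\end{equation}
\end{lemma}

\subsection{Comparison of the two estimators}

By \eqref{eq:t}, a weighting function matters only through its logarithmic gradient at the ML estimate. The key step is that the weighting function selected by EB has almost the same logarithmic gradient as the envelope.

\begin{lemma}\label{lem:key}
Under Assumptions~\ref{asp:model}--\ref{asp:family}, for every deterministic sequence $\bx=\bx_N\to\bt_0$, we have $\hat\bh(\bx)\to\bh_0$ and
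\begin{equation}\label{eq:key}
\nabla\log\pi_{\hat\bh(\bx)}(\bx)=\nabla\log\pi_\star(\bx)+o(N^{-1/2}).
\end{equation}
\end{lemma}

Since the sequence is arbitrary, \eqref{eq:key} holds uniformly on any sequence of balls shrinking to $\bt_0$. Using \eqref{eq:env}, define
\begin{gather*}
\bg=\nabla\log\pi_\star(\bt_0)=\nabla\log\pi_{\bh_0}(\bt_0),\\
\mH_\star=\nabla^2\log\pi_\star(\bt_0),\qquad\mH_0=\nabla^2\log\pi_{\bh_0}(\bt_0).
\end{gather*}

\begin{theorem}\label{thm:close}
Under Assumptions~\ref{asp:model}--\ref{asp:family}, each estimator $\hat\bt$ among $\tEB$, $\tB(\pi_\star)$, and $\tfix$ satisfies
\begin{equation}\label{eq:affine}
\hat\bt-\tML=\mV(\bg_N+\mH_N\be)+\bm\rho,\quad \E\|\bm\rho\|^2=o(N^{-3}).
\end{equation}
The deterministic pair $(\bg_N,\mH_N)$ equals $(\bg,\mH_\star)$ for both $\tEB$ and $\tB(\pi_\star)$, and tends to $(\bg,\mH_0)$ for $\tfix$. In particular,
\begin{equation*}
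\E\|\tEB-\tB(\pi_\star)\|^2=o(N^{-3}).
\end{equation*}
\end{theorem}

Taking moments in \eqref{eq:affine} gives the main result of \cite{Source}.

\begin{theorem}[{\cite[Theorem~2]{Source}}]\label{thm:main}
Under Assumptions~\ref{asp:model}--\ref{asp:family}, the XMSEs of $\tEB$ and $\tB(\pi_\star)$ and all their components exist, and
\begin{gather*}
\XMSE(\tEB)=\XMSE(\tB(\pi_\star)),\\
\XBias(\tEB)=\XBias(\tB(\pi_\star)),\\
\XVar(\tEB)+\XVarHPE(\tEB)=\XVar(\tB(\pi_\star)).
\end{gather*}
The three common values are $\|\mA\bg\|^2+2\Tr(\mA\mH_\star\mA)$, $\mA\bg$, and $2\mA\mH_\star\mA$, respectively, and $\XVar(\tEB)=2\mA\mH_0\mA$.
\end{theorem}

\begin{remark}
The explicit formulas of \cite[Theorem~1]{Source} are now consequences. Indeed, $\XVarHPE(\tEB)=2\mA(\mH_\star-\mH_0)\mA$. With $\ell(\bt,\bh)=\log\pi(\bt|\bh)$, differentiating \eqref{eq:env} and $\nabla_\eta\ell(\bt,\bh_\star(\bt))=\bm0$ gives
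\begin{equation*}
\mH_\star-\mH_0=-\nabla^2_{\theta\eta}\ell\,(\nabla^2_{\eta\eta}\ell)^{-1}\nabla^2_{\eta\theta}\ell\,\big|_{(\bt_0,\bh_0)}\succeq0.
\end{equation*}
This identity is not needed to prove Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}
The bounds on $\nabla_\eta\pi$ and $\nabla^2_{\eta\eta}\pi$ in Item~3) of Assumption~\ref{asp:family} are never used. The interiority and Hessian conditions in Item~1) are used only in Lemma~\ref{lem:reg}, to show that the envelope is smooth.
\end{remark}

\subsection{Case study: ridge regression}

As a check, let $\mathbf\Sigma=\mathbf I_n$, let $\pi_\eta$ be the density of $\mathcal N(\bm0,\eta\mathbf I_n)$, and let $\D\subset(0,\infty)$ be a compact interval with $\|\bt_0\|^2/n$ in its interior. Near $\bt_0$, we have $\eta_\star(\bt)=\|\bt\|^2/n$ and $\pi_\star(\bt)\propto\|\bt\|^{-n}$. Thus $\|\bg\|^2=n^2/\|\bt_0\|^2$ and $\Tr\mH_\star=-n(n-2)/\|\bt_0\|^2$. Theorem~\ref{thm:main} gives the common XMSE $\sigma^4n(4-n)/\|\bt_0\|^2$, in agreement with \cite[Lemma~1]{Ridge}.

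\section{Conclusion}\label{sec:con}

The XMSE matching theorem of \cite{Source} was reproved by showing that the EB estimator and the envelope Bayes estimator coincide up to $o(N^{-3/2})$ in root mean square. The reason is that marginal likelihood maximization selects a weighting function that nearly touches the envelope from below, and is therefore nearly tangent to it. The sensitivity and complexity results of \cite{Source} are separate from this theorem and were not revisited.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:reg}}

We start with a standard fact, which is used again for Lemma~\ref{lem:key}.
\begin{itemize}
\item[$(*)$] If $h_k\to\pi(\bt_0|\cdot)$ uniformly on $\D$ and $\bh_k$ maximizes $h_k$, then $\bh_k\to\bh_0$.
\end{itemize}
Indeed, $\D$ is compact, and every limit point of $\bh_k$ maximizes the continuous function $\pi(\bt_0|\cdot)$.

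Choose $\B$ so that $\B\times\D$ lies in the open set of Item~2) of Assumption~\ref{asp:family}. Compactness gives the stated bounds for all $\pi_{\bh}$. By $(*)$, $\bh_\star(\bt)\to\bh_0$ as $\bt\to\bt_0$. So, for $\bt$ near $\bt_0$, the point $\bh_\star(\bt)$ is interior and solves $\nabla_\eta\log\pi(\bt|\bh)=\bm0$. By the implicit function theorem, the solution near $\bh_0$ is unique and $C^2$ in $\bt$. The chain rule and this stationarity give \eqref{eq:env}, whose right-hand side is $C^2$. Hence $\pi_\star$ is $C^3$ near $\bt_0$, and it remains to shrink $\B$.

\subsection{Proof of Lemma~\ref{lem:exp}}

By Item~3) of Assumption~\ref{asp:family}, every $f\in\F$ satisfies
\begin{equation}\label{eq:fbound}
f(\bx+\bu)\le C\exp(2a\|\bx\|^2+2a\|\bu\|^2).
\end{equation}
For $\|\bx-\bt_0\|\le r$ and \emph{all} $\bu\in\R^n$, we therefore have
\begin{equation}\label{eq:taylor}
\begin{aligned}
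f(\bx+\bu)={}&f(\bx)+\bu^\top\nabla f(\bx)+\tfrac12\bu^\top\nabla^2f(\bx)\bu\\
&+O\big(\|\bu\|^3\exp(2a\|\bu\|^2)\big).
\end{aligned}
\end{equation}
For $\|\bu\|\le r$ this is Taylor's formula. For $\|\bu\|>r$, each of the other four terms is itself of the order of the remainder. Since $\|\be\|\le CN^{-1/2}\|\bm z\|$ with $\bm z=\mV^{-1/2}\be$ standard Gaussian, for each fixed $k\ge0$,
\begin{equation}\label{eq:mom}
\E\big[\|\be\|^k\exp(2a\|\be\|^2)\big]=O(N^{-k/2}).
\end{equation}
Put $\bu=\be$ in \eqref{eq:taylor} and recall that the odd moments of $\be$ vanish. Taking expectations gives \eqref{eq:m}. Multiplying first by $\be$ gives $\E[\be f(\bx+\be)]=\mV\nabla f(\bx)+O(N^{-2})$. Dividing this by $m_f(\bx)=f(\bx)+O(N^{-1})$, where $f(\bx)\ge c$, gives \eqref{eq:t}.

For \eqref{eq:growth}, let $q(\bu)=\bu^\top\mV^{-1}\bu/4$, so that $cN\|\bu\|^2\le q(\bu)\le CN\|\bu\|^2$. The vector $\bm t_f(\bx)$ is the mean of the density proportional to $\exp(-2q(\bu))f(\bx+\bu)$. Jensen's inequality for the convex function $\exp(q)$ yields
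\begin{equation*}
\exp\big(q(\bm t_f(\bx))\big)\le\frac{\int\exp(-q(\bu))f(\bx+\bu)\,d\bu}{\int\exp(-2q(\bu))f(\bx+\bu)\,d\bu}.
\end{equation*}
By \eqref{eq:fbound}, the numerator is at most $C\exp(2a\|\bx\|^2)$. Restricting the denominator to $\bx+\bu\in\B$, where $f\ge c$, shows that it is at least $c\exp(-CN(1+\|\bx\|^2))$. Taking logarithms gives $cN\|\bm t_f(\bx)\|^2\le CN(1+\|\bx\|^2)$.

\subsection{Proof of Lemma~\ref{lem:key}}

By \eqref{eq:m} and Lemma~\ref{lem:reg}, $m_{\pi_{\bh}}(\bx)\to\pi(\bt_0|\bh)$ uniformly in $\bh$, so $(*)$ gives $\hat\bh(\bx)\to\bh_0$. Let $f=\pi_{\hat\bh(\bx)}$ and $h=\pi_{\bh_\star(\bx)}$. Both hyper-parameters tend to $\bh_0$, so $\nabla^2f(\bx)-\nabla^2h(\bx)\to\mathbf 0$.

Consider the gap $G=\pi_\star-f$, which is nonnegative everywhere. We have $h(\bx)=\pi_\star(\bx)$ and, by the definition of $\hat\bh$, $m_h(\bx)\le m_f(\bx)$. Expanding both sides of this inequality by \eqref{eq:m} gives
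\begin{align*}
G(\bx)&\le\tfrac12\Tr\big[\mV(\nabla^2f(\bx)-\nabla^2h(\bx))\big]+O(N^{-3/2})\\
&=o(N^{-1}).
\end{align*}
Now step a distance $s\in(0,r]$ from $\bx$ in the direction of $-\nabla G(\bx)$. Since $G\ge0$ and $\nabla^2G$ is bounded on $\B$ by Lemma~\ref{lem:reg}, Taylor's formula gives
\begin{equation*}
0\le G(\bx)-s\|\nabla G(\bx)\|+Cs^2.
\end{equation*}
Taking $s=\varepsilon N^{-1/2}$ shows that $\limsup N^{1/2}\|\nabla G(\bx)\|\le C\varepsilon$ for every $\varepsilon>0$. Thus the values and the gradients of $f$ and $\pi_\star$ at $\bx$ differ by $o(N^{-1/2})$. The values are at least $c$ and the gradients are bounded, so \eqref{eq:key} follows.

\subsection{Proof of Theorem~\ref{thm:close}}

By \eqref{eq:bayes}, $\hat\bt-\tML$ is $\bm t_f(\bx)$ evaluated at $\bx=\bt_0+\be$, where $f$ is $\pi_{\hat\bh(\bx)}$, $\pi_\star$, or $\pi_{\hat\bh(\bt_0)}$. We claim that, uniformly for $\|\bx-\bt_0\|\le N^{-1/3}$,
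\begin{equation}\label{eq:score}
\nabla\log f(\bx)=\bg_N+\mH_N(\bx-\bt_0)+o(N^{-1/2}).
\end{equation}
For $f=\pi_\star$ and $f=\pi_{\hat\bh(\bt_0)}$, this is Taylor's formula with $\bg_N=\nabla\log f(\bt_0)$ and $\mH_N=\nabla^2\log f(\bt_0)$, the remainder being $O(N^{-2/3})$ by Lemma~\ref{lem:reg}. In the latter case $(\bg_N,\mH_N)\to(\bg,\mH_0)$, because $\hat\bh(\bt_0)\to\bh_0$ by Lemma~\ref{lem:key}. For $f=\pi_{\hat\bh(\bx)}$, \eqref{eq:key} reduces the claim to the case $f=\pi_\star$.

On the event $\|\be\|\le N^{-1/3}$, \eqref{eq:t} and \eqref{eq:score} give $\|\bm\rho\|=o(N^{-3/2})$ uniformly. On its complement, $N^{1/3}\|\be\|>1$, and \eqref{eq:growth} gives $\|\bm\rho\|\le C(1+\|\be\|)$. Hence, by \eqref{eq:mom},
\begin{align*}
\E\|\bm\rho\|^2&\le o(N^{-3})+C\,\E\big[(1+\|\be\|)^2(N^{1/3}\|\be\|)^{24}\big]\\
&=o(N^{-3})+O(N^{-4}).
\end{align*}

\subsection{Proof of Theorem~\ref{thm:main}}

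Let $\bm d=\hat\bt-\tML$ for any of the three estimators in Theorem~\ref{thm:close}, and let $\mH=\lim\mH_N$. By \eqref{eq:affine}, $N\bm d\to\mA\bg$ in mean square, so
\begin{equation*}
N\,\E[\bm d]\to\mA\bg,\qquad N^2\,\E\|\bm d\|^2\to\|\mA\bg\|^2.
\end{equation*}
The Cauchy--Schwarz inequality gives $\E[\bm\rho\be^\top]=o(N^{-2})$, so
\begin{equation*}
N^2\,\E[\bm d\be^\top]=N^2\mV\mH_N\mV+o(1)\to\mA\mH\mA.
\end{equation*}
Here $\mH=\mH_0$ for $\tfix$, and $\mH=\mH_\star$ for both $\tEB$ and $\tB(\pi_\star)$. Thus both excess biases equal $\mA\bg$, and
\begin{align*}
\XVar(\tEB)&=2\mA\mH_0\mA,\\
\XVarHPE(\tEB)&=2\mA(\mH_\star-\mH_0)\mA,\\
\XVar(\tB(\pi_\star))&=2\mA\mH_\star\mA.
\end{align*}
Finally, since $\hat\bt-\bt_0=\be+\bm d$,
\begin{equation*}
\MSE(\hat\bt)-\MSE(\tML)=\E\|\bm d\|^2+2\Tr\E[\bm d\be^\top].
\end{equation*}
Therefore $\tEB$ and $\tB(\pi_\star)$ both have XMSE equal to $\|\mA\bg\|^2+2\Tr(\mA\mH_\star\mA)$.

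\begin{thebibliography}{9}

\bibitem{CZ}
M.~Chen and J.~Zheng.
XMSE-aware adaptive empirical Bayes estimation.
arXiv:2606.26975, 2026.

\bibitem{Glaeser}
G.~Glaeser.
Racine carr\'ee d'une fonction diff\'erentiable.
\emph{Annales de l'Institut Fourier}, 13(2):203--210, 1963.

\bibitem{Johnson}
R.~A. Johnson.
Asymptotic expansions associated with posterior distributions.
\emph{Annals of Mathematical Statistics}, 41(3):851--864, 1970.

\bibitem{Ridge}
Y.~Ju, B.~Wahlberg, and H.~Hjalmarsson.
Bayes and biased estimators without hyper-parameter estimation: Comparable performance to the empirical-Bayes-based regularized estimator.
arXiv:2503.11854, 2025.

\bibitem{JWH}
Y.~Ju, B.~Wahlberg, and H.~Hjalmarsson.
Excess mean squared error of empirical Bayes estimators.
arXiv:2503.11863, 2025.

\bibitem{Source}
Y.~Ju, Y.~Wang, J.~He, B.~Wahlberg, and H.~Hjalmarsson.
Bayes estimators with performance comparable to empirical Bayes estimators and improved local robustness.
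arXiv:2609.06696, 2026.

\bibitem{Lindley}
D.~V. Lindley.
Approximate Bayesian methods.
\emph{Trabajos de Estad\'istica y de Investigaci\'on Operativa}, 31:223--245, 1980.

\bibitem{PRS}
S.~Petrone, J.~Rousseau, and C.~Scricciolo.
Bayes and empirical Bayes: Do they merge?
\emph{Biometrika}, 101(2):285--302, 2014.

\bibitem{RRP}
S.~Rizzelli, J.~Rousseau, and S.~Petrone.
Empirical Bayes in Bayesian learning: Understanding a common practice.
arXiv:2402.19036, 2024.

\end{thebibliography}

\end{document}
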